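# Territory splittings with Pareto-optimal Nash equilibria for strongly convex costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a Nash game with territory splitting, each discipline minimizes its own cost function over its own subspace of the design space. We ask whether these subspaces can be chosen so that the equilibrium is *efficient*, that is, Pareto optimal with a positive weight on every discipline. The cost functions are smooth and strongly convex, and the dimensions of the territories are prescribed.

Part A treats unconstrained problems. For two disciplines with distinct minimizers, the answer is no. As soon as three of the minimizers are distinct, it is yes. One may then require the territories to be orthogonal. Alternatively, one may require best responses to converge superlinearly near the equilibrium, which for quadratic costs means in a single sweep. The two requirements can be incompatible when two territories are one-dimensional. With three or more disciplines, any design with nonzero, non-collinear gradients and generic Hessians is also an attracting equilibrium of some, possibly oblique, splitting.

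Part B treats two disciplines, one of which carries affine equality constraints. We determine which efficient designs are equilibria of an orthogonal splitting. With two or more constraints and a generic Hessian for the second discipline, orthogonality and convergence can be obtained together at these designs.

**Key-words:** multi-objective optimization, Nash game, territory splitting, Pareto optimality, best-response iteration

## Part A: The unconstrained problem: three disciplines suffice

**Overview:** Désidéri and Duvigneau [1] present two methods. The Multiple Gradient Descent Algorithm produces Pareto-stationary points. A game played on a splitting of the design space produces Nash equilibria, computed by passing variables between the players (see also [2]). We ask whether a suitable splitting can make the game deliver a Pareto-optimal compromise between the costs that the players minimize.

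The main results are Propositions 2 and 3. The first shows that a design is an equilibrium of a suitable splitting unless the disciplines fall into two opposed camps there. The second shows that such camps cannot persist over the whole Pareto set.

### 1 Setting and hypotheses

**Notations.** The superscript $t$ denotes transposition, and $\perp$ refers to the canonical scalar product unless another is specified.

**Hypothesis 1.** The cost functions $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ are of class $C^2$ and strongly convex.

Let $a_j$ be the minimizer of $f_j$. At a given design $x$, write $g_j=\nabla f_j(x)$ and $H_j=\nabla^2f_j(x)$. For nonzero weights $\alpha\ge0$, the minimizer $x(\alpha)$ of $\sum_j\alpha_jf_j$ is Pareto optimal and depends continuously on $\alpha$.

**Definition 1 (Efficient design).** A design is *efficient* if it equals $x(\alpha)$ for some $\alpha$ with all $\alpha_j>0$.

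**Definition 2 (Territory splitting).** Let $p=(p_1,\dots,p_m)$ be positive integers of sum $n$. A *splitting of type* $p$ is a decomposition $\mathbb R^n=U_1\oplus\dots\oplus U_m$ with $\dim U_j=p_j$. The best response of Player $j$ to $x$ is the minimizer of $f_j$ on $x+U_j$. The splitting *supports* $x$ if $x$ is a Nash equilibrium, that is, if
$$g_j\perp U_j\qquad(j=1,\dots,m).\tag{1}$$

A *sweep* applies the best responses of Players $1,\dots,m$ in turn. By the implicit function theorem, each best response is a $C^1$ map. Its derivative at an equilibrium is $I-\Pi_j$, where $\Pi_j$ is the $H_j$-orthogonal projector onto $U_j$. The equilibrium is *attracting* if the derivative of the sweep has spectral radius less than 1.

**Earlier work.** Dubey [3] proved that, for fixed strategy spaces and generic smooth payoffs, interior Nash equilibria are inefficient. Here the strategy spaces may depend on the costs. In design optimization, the conditions for a Nash solution to lie on the Pareto front are described in [4] as not fully explored. Efficiency has been recovered by letting the players share quadratic models [5], or by changing the notion of equilibrium [6]. We keep ordinary best responses and vary only the splitting. The related idea of rotating the axes to improve welfare appears, for majority voting, in [7].

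For orthogonal splittings, condition (1) is the real form of the exclusion problem for quantum states. Caves, Fuchs and Schack [8] solved that problem for three vectors in dimension three. The orthogonal case $m=n=3$ of Propositions 2 and 4(i) is the real counterpart of a part of their criterion. Johnston, Russo and Sikora [9] characterize a relaxation in which projectors are replaced by positive semidefinite operators. We need actual subspaces, of prescribed dimensions, with a different metric for each player.

We begin with the elementary obstruction.

**Proposition 1 (Collinear gradients).** *If the gradients at $x$ are all nonzero and collinear, no splitting supports $x$. In particular, if $m=2$ and $a_1\ne a_2$, no splitting supports an efficient design.*

*Proof:* by (1), all territories would lie in one hyperplane. If $m=2$, an efficient design satisfies $\alpha_1g_1+\alpha_2g_2=0$, and the gradients can vanish only if $a_1=a_2$. ∎

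### 2 Triangular splittings

Fix a design $x$ and symmetric positive-definite matrices $M_1,\dots,M_m$.

**Definition 3 (Triangular splitting).** A splitting is *$M$-triangular* if $U_i$ is $M_i$-orthogonal to $U_j$ whenever $i<j$.

Two choices are of interest.

- If $M_j=I$ for all $j$, triangular means orthogonal.
- If $M_j=H_j$ for all $j$, then $I-\Pi_i$ vanishes on $U_i$ and is the identity on $U_j$ for $j>i$. The linearized sweep removes the components of the error one after the other. Hence, at an equilibrium, **the derivative of the sweep is zero**.

Define
$$d_i=M_i^{-1}g_i,\qquad s_{ij}=g_j^td_i\quad(i<j).\tag{2}$$
Thus $s_{ij}>0$ when the descent direction $-d_i$ of discipline $i$ is also a descent direction for discipline $j$.

**Definition 4 (Polarization).** The design is *polarized* if there are signs $\sigma_j=\pm1$ such that $\sigma_i\sigma_js_{ij}>0$ for all $i<j$. Disciplines with the same sign form a *camp*.

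This is Harary's notion of a balanced signed graph [10].

**Restricted directions.** For a subspace $F$, let $d_i(F)$ be the $M_i$-orthogonal projection of $d_i$ onto $F$. It depends continuously on $F$, equals $d_i$ when $d_i\in F$, and satisfies
$$g_i^tz=d_i(F)^tM_iz\qquad(z\in F).\tag{3}$$
It follows that $g_i^td_i(F)\ge0$, and that $d_i(F)=0$ when $g_i\perp F$. It also follows that:

> **(P)** If $d_i(F)\in F'\subset F$, the $M_i$-orthogonal complement of $F'$ in $F$ is orthogonal to $g_i$.

**Proposition 2 (Non-polarized designs are equilibria).** *If $x$ is not polarized, then for every type $p$ some $M$-triangular splitting of type $p$ supports $x$.*

*Proof:* put $n_r=p_{r+1}+\dots+p_m$, so that $n_r\ge m-r$. For $0\le l\le m-1$, a *chain of length $l$* is a sequence
$$\mathbb R^n=F_0\supset F_1\supset\dots\supset F_l,\qquad \dim F_r=n_r,\qquad d_r(F_{r-1})\in F_r\quad(1\le r\le l).$$
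Every chain extends to length $m-1$.

It suffices to find a chain with $g_m\perp F_{m-1}$. Indeed, take $U_m=F_{m-1}$ and, for $r<m$, let $U_r$ be the $M_r$-orthogonal complement of $F_r$ in $F_{r-1}$. This splitting is triangular, and it supports $x$ by (P).

*Step 1: the set $\mathcal C_l$ of chains of length $l$ is compact and connected.* It is closed in a product of Grassmannians, and $\mathcal C_0$ is a point. The map $\mathcal C_l\to\mathcal C_{l-1}$ that forgets $F_l$ is continuous, closed and onto. Each fibre consists of the $n_l$-dimensional subspaces of $F_{l-1}$ containing a given, possibly zero, vector. It is therefore a Grassmannian, and is connected. Connectedness follows by induction.

*Step 2: it suffices that one of the following continuous functions vanish somewhere:*
$$\varphi_{ij}:\mathcal C_{i-1}\to\mathbb R,\qquad \varphi_{ij}=g_j^t\,d_i(F_{i-1})\qquad(i<j).$$
At a zero, $F_{i-1}\cap g_j^\perp$ contains $d_i(F_{i-1})$ and has dimension at least $n_{i-1}-1\ge n_i$. Choose $F_i$ within it, and extend the chain to length $j-1$. Then $g_j\perp F_{j-1}$. If $j=m$, we are done. Otherwise $d_j(F_{j-1})=0$, so $\varphi_{jm}$ vanishes on this chain, and we repeat the argument with the pair $(j,m)$.

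*Step 3: for $i\le m-1$, some chain satisfies $d_i\in F_{i-1}$.* For $r\le i-1$ we have $n_r\ge2$, so $F_r$ can be chosen to contain both $d_r(F_{r-1})$ and $d_i$. Consequently $\varphi_{ij}$ takes the value $s_{ij}$. This completes the proof if some $s_{ij}$ is zero.

*Step 4: all $s_{ij}$ are nonzero.* There are then $k<i<j$ with
$$s_{ki}\,s_{kj}\,s_{ij}<0,\tag{4}$$
since otherwise $\sigma_1=1$ and $\sigma_j=\operatorname{sign}s_{1j}$ would polarize $x$.

By Step 3, take a chain with $d_k\in F_{k-1}$. The vector $h=s_{ki}g_j-s_{kj}g_i$ is orthogonal to $d_k$. We may therefore choose $F_k\subset F_{k-1}\cap h^\perp$ containing $d_k$, and extend the chain to length $i-1$. On this chain $h\perp F_{i-1}$, so
$$\varphi_{ij}=\frac{s_{kj}}{s_{ki}}\;g_i^td_i(F_{i-1}).$$
By (3) and (4), this value is zero or has the sign opposite to that of $s_{ij}$. By Steps 1 and 3, $\varphi_{ij}$ has a zero. ∎

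### 3 Existence of efficient equilibria

**Proposition 3 (Three disciplines suffice).** *Under Hypothesis 1, suppose that at least three of the minimizers $a_j$ are distinct. Fix any type $p$ and any positive weights $\alpha^0$.*

*(a) Some efficient design $x(\alpha)$ is supported by an orthogonal splitting of type $p$.*

*(b) Some efficient design $x(\alpha)$ is supported by a splitting of type $p$ whose sweep has zero derivative there. The iteration converges locally and superlinearly. For quadratic costs, one sweep reaches $x(\alpha)$ from any starting point.*

*In each case, $\alpha$ is obtained by adding the same nonnegative amount to two components of $\alpha^0$.*

*Proof:* take $M_j=I$ for (a) and $M_j=\nabla^2f_j(x)$ for (b). In both cases the $s_{ij}$ are continuous in $x$. By Proposition 2, we need only find a non-polarized efficient design.

Suppose that $x(\alpha^0)$ is polarized. Among three disciplines with distinct minimizers, two belong to the same camp, say $i<j$. Thus $s_{ij}>0$ at $x(\alpha^0)$. With $e_i,e_j$ canonical vectors of $\mathbb R^m$, consider
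$$\alpha(\theta)=(1-\theta)\alpha^0+\theta(e_i+e_j),\qquad 0\le\theta\le1.$$
At $\theta=1$ we have $g_j=-g_i$, and $g_i\neq0$ because $a_i\ne a_j$. Hence $s_{ij}=-g_i^tM_i^{-1}g_i<0$ there. So $s_{ij}$ vanishes at some $\theta\in(0,1)$, and that design is efficient and not polarized. For quadratic costs the sweep is affine, so in case (b) it is constant. ∎

**Remark 1.** The hypothesis on the minimizers cannot be dropped. If the list of costs consists of copies of two functions with distinct minimizers, Proposition 1 applies at every efficient design.

The preceding proof exhibits a zero of one function. The set of designs supported by orthogonal splittings can be much larger.

**Proposition 4 (Extent of the orthogonal solutions).** *Fix any type $p$.*

*(i) If $m=3$, an efficient design is supported by an orthogonal splitting if and only if $g_i^tg_j\le0$ for all $i\ne j$.*

*(ii) Under the hypotheses of Proposition 3, suppose that the gradients have rank $m-1$ at every efficient design. Then $x(\alpha)$ is supported by an orthogonal splitting for a nonempty open set of positive weights.*

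*Proof:* (i) If the inequalities hold, no two disciplines can share a camp, and Proposition 2 applies. Conversely, let $P_j$ be the orthogonal projector onto $U_j$, and put $h_j=\alpha_jg_j$. Since $h_1+h_2+h_3=0$ and $P_jh_j=0$,
$$h_2^th_3=(P_1h_2)^t(P_1h_3)=-\|P_1h_2\|^2\le0.$$
The other pairs are treated in the same way.

(ii) For each sign vector $\sigma$ with $\sigma_1=1$, let $W_\sigma$ be the closure, in the open orthant, of the set of weights at which $\sigma$ polarizes the design. Suppose that the non-polarized weights have empty interior. Then the finitely many $W_\sigma$ cover the orthant.

No $W_\sigma$ is the whole orthant: as in Proposition 3, some pair in the same camp has $s_{ij}<0$ at positive weights close to $e_i+e_j$. By connectedness, two sets $W_\sigma$ and $W_{\sigma'}$ with $\sigma\ne\sigma'$ meet.

Let $S=\{i:\sigma_i=\sigma_i'\}$, a nonempty proper subset of the indices. At a common point, $g_i\perp g_j$ for $i\in S$ and $j\notin S$. The vectors $\sum_{i\in S}\alpha_ig_i$ and $\sum_{j\notin S}\alpha_jg_j$ are then both orthogonal and opposite, so both vanish. The rank is at most $m-2$, a contradiction. ∎

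**Test-case 1.** Let $f_j(x)=\|x-a_j\|^2$ for three non-collinear points of $\mathbb R^n$, with $n\ge3$. The efficient designs fill the open triangle $a_1a_2a_3$. Those supported by an orthogonal splitting are the points that see each side under an angle of at least $90^\circ$. The incentre is always one of them.

### 4 Reaching a prescribed design

If oblique territories and linear convergence are accepted, polarized designs can be reached as well. For generic Hessians, Proposition 1 then has a converse.

**Proposition 5 (Prescribed attracting equilibrium).** *Let $m\ge3$, and let the gradients at $x$ be nonzero and not all collinear. Fix a type $p$. If $(H_1,\dots,H_m)$ lies outside a proper algebraic set, which depends only on $p$ and the gradients, then $x$ is an attracting equilibrium of a splitting of type $p$.*

*Proof:* take $M_l=H_l$ for all $l$. Choose $i,j$ with $g_i,g_j$ independent, a third index $k$, and a nonzero vector $z\perp g_i,g_j$.

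Form a list $l_1,\dots,l_{n-2}$ ending with $l_{n-2}=k$, in which $i$ occurs $p_i-1$ times, $j$ occurs $p_j-1$ times, and every other index $l$ occurs $p_l$ times. Put $y=d_{l_{n-3}}$ if $n\ge4$ and $l_{n-3}\ne k$. Put $y=g_i$ otherwise. We assume that
$$(g_i^td_k)(g_j^ty)\ne(g_j^td_k)(g_i^ty),\qquad
\Delta:=\frac{z^tH_id_k}{z^tH_iz}-\frac{z^tH_jd_k}{z^tH_jz}\ne0.\tag{5}$$

Both conditions are rational in the Hessians, and neither fails identically. Indeed, $d_k$ ranges over an open half-space as $H_k$ varies. The vector $y$ does not depend on $H_k$ and can be taken with $g_i^ty\neq0$, so the first condition can be met. If $d_k$ is not parallel to $z$, varying $H_i$ changes $\Delta$, so the second can be met.

*Construction.* By (5), $G=\operatorname{span}(d_k,y,z)$ has dimension 3 and contains a vector $w$ with $g_i^tw=0$ and $g_j^tw=-g_j^td_k$. For small $\varepsilon\ne0$, the vectors
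$$u=z+\varepsilon w,\qquad u'=u+\varepsilon d_k$$
are independent, with $u\perp g_i$ and $u'\perp g_j$.

There is a flag $\mathbb R^n=G_0\supset\dots\supset G_{n-2}$ such that
$$\dim G_r=n-r,\qquad d_{l_r}(G_{r-1})\in G_r,\qquad G_{n-3}=G,\qquad G_{n-2}=\operatorname{span}(u,u').$$
For $r\le n-4$, there is room for $G_r$ to contain both $G$ and $d_{l_r}(G_{r-1})$. For $r=n-3\geq 1$, the required vector is $y$ or $d_k$. For $r=n-2$, it is $d_k$.

Let $u_r$ span the $H_{l_r}$-orthogonal complement of $G_r$ in $G_{r-1}$. Give $u_r$ to Player $l_r$, give $u$ to Player $i$, and give $u'$ to Player $j$. This splitting has type $p$, and it supports $x$ by (P).

*Spectrum.* The vectors given to Player $l$ are mutually $H_l$-orthogonal, so $\Pi_l$ is the sum of the corresponding rank-one projectors. The projector associated with $u_r$ vanishes on $G_r$. Hence each $I-\Pi_l$ preserves the flag. On $G_{r-1}/G_r$, it induces zero if $l=l_r$ and the identity otherwise.

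On $G_{n-2}$ only Players $i$ and $j$ act, and the product of their maps has rank at most one. Its trace is the only possibly nonzero eigenvalue of the linearized sweep:
$$\rho=\frac{u^tH_iu'}{u^tH_iu}\cdot\frac{u'^tH_ju}{u'^tH_ju'}=1+\varepsilon\Delta+O(\varepsilon^2).$$
For small $\varepsilon$ with $\varepsilon\Delta<0$, we obtain $0<\rho<1$. ∎

**Remark 2.** This proof does not use the efficiency of $x$, and the convergence it provides may be slow. At a design that is not polarized for $M_j=H_j$, Proposition 2 gives rate zero without any genericity assumption.

### 5 Orthogonality versus convergence

For quadratic costs, an orthogonal splitting that converges in one sweep always exists. Take $U_1$ invariant under $H_1$, then $U_2$ invariant under the compression of $H_2$ to $U_1^\perp$, and so on. This repeats the eigenvector construction of [1].

Thus, for quadratic costs with three distinct minimizers, any two of efficiency, orthogonality and one-sweep convergence can be obtained. We now show that the first two may rule out convergence altogether.

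**Proposition 6 (Incompatibility).** *Let $m\ge3$, and let at least two of the $p_j$ equal 1. There are strongly convex quadratic costs, with three distinct minimizers, that have the following property. For every orthogonal splitting of type $p$ supporting an efficient design, the best-response iteration diverges from almost every starting point.*

*This holds for any fixed order of play, for simultaneous play, and for any fixed positive relaxation factors. If $m=3$, it holds on a nonempty open set of quadratic costs.*

*Proof:* relabel so that $p_2=p_3=1$, and let $e$ be the first canonical vector of $\mathbb R^n$.

*The Hessians.* Let $Z$ be a diagonal matrix of size $n-1$ with distinct entries in $(-1,0)$, and let $\mathbf 1$ be the vector of ones. For $r>-1$ and $b\in\mathbb R^{n-1}$, put
$$N=\begin{pmatrix}r&\mathbf 1^t\\ b&Z+b\mathbf 1^t/(1+r)\end{pmatrix}.$$
A Schur complement and the rank-one determinant formula give
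$$\det(N-\lambda I)=(r-\lambda)\det(Z-\lambda I)-\frac{1+\lambda}{1+r}\,\mathbf 1^t\operatorname{adj}(Z-\lambda I)\,b.\tag{6}$$

Let $\chi(\lambda)=\prod_{k=1}^n(k-\lambda)$, and set $1+r=\chi(-1)/\det(Z+I)>0$. Then $\chi(\lambda)-(r-\lambda)\det(Z-\lambda I)$ is $(1+\lambda)$ times a polynomial of degree at most $n-2$. The diagonal entries of $\operatorname{adj}(Z-\lambda I)$ form a basis of the polynomials of degree at most $n-2$. Hence $b$ can be chosen so that (6) equals $\chi$.

Thus $N=X\Lambda X^{-1}$ with $X$ real and $\Lambda=\operatorname{Diag}(1,\dots,n)$. The matrices $H_1=XX^t$ and $H_2=X\Lambda X^t$ are positive-definite, and $H_2H_1^{-1}=N$.

*The equilibria.* Define
$$f_1=\tfrac12x^tH_1x+e^tx,\quad f_2=\tfrac12x^tH_2x-e^tx,\quad f_3=f_1+f_2,\quad f_j=f_1\ \ (j\ge4).\tag{7}$$
Then $e^ta_1<0<e^ta_2$ and $a_3=0$.

At an efficient design, a positive combination of $g_1$ and $g_2$ vanishes. These two gradients are nonzero, and all the gradients are collinear. By Proposition 1, an equilibrium requires $g_3=0$, that is, $x=0$. There $g_j=\pm e$ for $j\ne3$. Orthogonality then forces $U_3=\mathbb Re$, and $U_2=\mathbb Rv$ for a unit vector $v=(0,\bar v)$.

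*Instability.* Take an orthonormal basis $(q_a)$ adapted to the splitting. Let $J_{ab}=q_a^tH_{j(a)}q_b$, where $j(a)$ is the owner of $q_a$. Factoring out $H_1$ turns all rows except those of Players 2 and 3 into rows of the identity. Therefore
$$\det J=\det H_1\,\big[(1+e^tNe)(v^tNv)-(e^tNv)(v^tNe)\big]=\det H_1\,(1+r)\,\bar v^tZ\bar v<0.\tag{8}$$

With relaxation factors $\omega_j>0$, the iteration matrix is $I-L^{-1}J$. Here $L$ is block triangular in the order of play, or block diagonal for simultaneous play. Its diagonal blocks are the positive-definite diagonal blocks of $J$ divided by the $\omega_j$. So $\det L>0$, and $L^{-1}J$ has a negative eigenvalue. The iteration matrix has a real eigenvalue greater than 1, and the iteration diverges outside a hyperplane.

*Openness for $m=3$.* Suppose that quadratic costs tending to (7) have efficient equilibria of orthogonal splittings with $\det J\ge0$. Pass to a subsequence along which the normalized weights and the bases converge. The limit is an equilibrium for (7) with $\det J\ge0$, and it minimizes a nonzero nonnegative combination of $f_1$ and $f_2$.

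If both coefficients are positive, the limit is efficient, which contradicts (8). Otherwise it is $a_1$ or $a_2$, where two of the gradients are equal and nonzero. Their scalar product is then eventually positive along the sequence, which contradicts Proposition 4(i). ∎

**Test-case 2.** For $m=n=3$, an explicit example is obtained by using in (7) the matrices
$$H_1=\begin{pmatrix}1&1&14\\1&6&12\\14&12&197\end{pmatrix},\qquad
H_2=\begin{pmatrix}1&-1&14\\-1&6&-12\\14&-12&197\end{pmatrix}.$$
Both have leading principal minors $1,5,1$. Direct expansion gives $\det J=-36$ for every unit vector $v\perp e$.

## Part B: The constrained problem: two disciplines can suffice

**Overview:** In the game of [1], only one of the two players is subject to the constraints. This asymmetry can remove the obstruction of Proposition 1. To exploit it, the other player needs a territory that is not tangent to the constraint manifold, whereas the territory chosen in [1] is tangent. For the efficiency of games in which all players share a constraint, see [11].

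### 6 The two-discipline game with affine constraints

Let $f_A,f_B$ satisfy Hypothesis 1. The constraints are $Cx=c$, where $C$ has rank $K\ge1$. Put $T=\ker C$, and fix an integer $p$ with $1\le p<n-K$.

Consider orthogonal splittings $\mathbb R^n=U\oplus V$ with $\dim V=p$. Player A minimizes $f_A$ on $x+U$ subject to the constraints. Player B minimizes $f_B$ on $x+V$ without constraints. This is the game (59)–(60) of [1] with $\varepsilon=\theta=1$.

Let $x^\star$ minimize $f_A+\beta f_B$ under the constraints, for some $\beta>0$. At $x^\star$, decompose
$$g_B=\tau+\gamma,\qquad \tau\in T,\quad\gamma\in T^\perp.$$
The component of $g_A$ in $T$ is $-\beta\tau$. We assume that the constrained minimizers of $f_A$ and $f_B$ differ, so that $\tau\ne0$.

**Proposition 7 (Efficient equilibria of the asymmetric game).**

*(i) The design $x^\star$ is an equilibrium of some such splitting if and only if $\gamma\ne0$. No splitting with $V\subset T$ has $x^\star$ as an equilibrium.*

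*(ii) Suppose that $\gamma\ne0$ and $K\ge2$. Let $H_B$ lie outside a proper algebraic set, which depends on $H_A$, $g_B$, $T$ and $p$. Then the splitting can be chosen so that the derivative $D$ of the sweep at $x^\star$ satisfies $D^3=0$. For quadratic costs, three sweeps then reach $x^\star$ from any starting point.*

*Proof:* (i) The equilibrium conditions are $g_A\perp U\cap T$ and $g_B\perp V$. The first says that $\tau$ belongs to the orthogonal projection of $V$ onto $T$. Thus $V$ contains a vector $v=\tau+\nu$ with $\nu\in T^\perp$. The second then gives
$$\gamma^t\nu=-\|\tau\|^2.\tag{9}$$
Hence $\gamma\ne0$ and $V\not\subset T$.

Conversely, let $\nu\in T^\perp$ solve (9), and put $v=\tau+\nu$. Let $V'\subset T\cap\tau^\perp$ have dimension $p-1$. Then $V=\mathbb Rv\oplus V'$ and $U=V^\perp$ satisfy both conditions. Moreover $V\cap T^\perp=\{0\}$, so $U+T=\mathbb R^n$, and Player A can always restore the constraints.

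(ii) Choose $V'$ invariant under the compression of $H_A$ to $T\cap\tau^\perp$. The subspace
$$T'=U\cap T=T\cap\tau^\perp\cap V'^\perp$$
does not depend on $\nu$, and $H_AV'\perp T'$.

For $z\in V$, let $Yz$ be the unique vector such that
$$Yz\in T,\qquad Yz-z\in U,\qquad H_AYz\perp T'.$$
Let $P$ and $\Pi$ be the orthogonal and the $H_B$-orthogonal projectors onto $V$. The linearized responses of A and B are $YP$ and $I-\Pi$. Hence
$$D=(I-\Pi)YP,\qquad D^3=(I-\Pi)YR^2P,\qquad\text{where } R=I-\Pi Y:V\to V.$$
It suffices to obtain $R^2=0$.

For $z\in V'$ we have $Yz=z$, so $Rz=0$. Let $y$ be the unique vector of $\tau+T'$ with $H_Ay\perp T'$. It does not depend on $\nu$, and
$$Yv=\frac{\|v\|^2}{\|\tau\|^2}\,y.$$

Let $\Pi'$ be the $H_B$-orthogonal projector onto $V'$. The form $b(z,z')=z^tH_B(I-\Pi')z'$ is symmetric and positive semidefinite, with kernel $V'$. Modulo $V'$ we have $\Pi y=\big(b(v,y)/b(v,v)\big)v$. Therefore $Rv\in\rho v+V'$, where
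$$\rho=1-\frac{\|v\|^2}{\|\tau\|^2}\,\frac{b(v,y)}{b(v,v)}.\tag{10}$$

Since $K\ge2$, we can fix a nonzero $\zeta\in T^\perp\cap\gamma^\perp$. Assume that $b(\zeta,y)\ne0$. This is a rational condition on $H_B$ that does not fail identically: for $H_B=I+\eta(\zeta y^t+y\zeta^t)$ with small $\eta\ne0$, one finds $b(\zeta,y)=\eta\|\zeta\|^2\|y\|^2$.

Replace $\nu$ by $\nu+s\zeta$, which preserves (9). As $s\to\pm\infty$, the ratio $\|v\|^2/b(v,v)$ tends to $\|\zeta\|^2/b(\zeta,\zeta)>0$, while $b(v,y)$ is a nonconstant affine function of $s$. So the continuous function (10) takes every real value. Choosing $s$ with $\rho=0$ gives $R^2=0$. ∎

**Remark 3.** The condition $K\ge2$ cannot be dropped from (ii). If $K=p=1$, equation (9) determines the splitting. The vectors $v\notin T$ and $y\in T$ are independent, so $v^tH_By<0$ for a nonempty open set of positive-definite $H_B$. For these, (10) gives $\rho>1$.

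### 7 Conclusion

For smooth, strongly convex costs without constraints, no splitting makes two conflicting disciplines reach an efficient equilibrium. Once three minimizers are distinct, such a splitting always exists, for any prescribed dimensions. It can be taken either orthogonal or superlinearly convergent. For two disciplines, affine constraints assigned to one player can take the place of the third discipline.

The splittings are built from derivatives at the target design. They show that a compromise can be sustained by players who each minimize only their own cost. They do not replace the optimization that locates the compromise.

One question remains open. Proposition 6 needs two one-dimensional territories. For other types, we do not know whether efficiency, orthogonality and convergence can always be combined in the unconstrained problem.
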